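# Crossing Intervals of a Stationary Gaussian Time Series Have Infinite Memory Unless It Is White or Periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calculations of level-crossing statistics commonly treat the times between crossings as independent or, as a refinement, as a Markov chain. We determine when such a description can be exact for a stationary Gaussian series in discrete time. Record whether the series lies above or below a fixed level, and condition on any one finite pattern of positive probability. We prove that the joint law of the records before and after the pattern has infinite rank, unless the series is white noise or periodic. Nothing is assumed about the autocorrelation function. Outside these two cases, the crossing intervals are therefore neither independent, nor Markov of any finite order, nor driven by finitely many hidden states. At level zero, the assumption behind the Independent Interval Approximation holds only for white noise and for sinusoids of integer half-period.

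---

***Introduction.*** Suppose that we watch a stationary Gaussian time series $X_n$, $n\in\mathbb Z$, with mean zero, unit variance and autocorrelation $A(n)$, and note only its sign. The two-point statistics are simple,

$$\Pr(X_0X_n<0)=\frac1\pi\arccos A(n),\tag{1}$$

and the case $n=1$ is Rice's formula for the crossing rate [1]. Finer questions lead to Gaussian orthant probabilities of growing dimension.

The usual way around them is the Independent Interval Approximation (IIA), which treats the crossings as a renewal process [2–4]. Nyberg, Lizana and Ambjörnsson [5] used it to express the distribution and all cumulants of the number of zero-crossings through $A(n)$. They found good agreement with simulated autoregressive models, and asked when the method can be trusted.

For white noise the crossings are coin flips, and the IIA is exact. Does some other choice of $A(n)$ make the series forget its past at a crossing? If not, can we repair the IIA by remembering a few earlier intervals, or by adding a few hidden states? It is known that the signs themselves are not a finite-order Markov chain [6]. This does not settle either question, because a renewal process can remember arbitrarily far back to its last crossing. Here we answer both questions for every autocorrelation function.

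***Memory across a sign pattern.*** Fix a level $u\in\mathbb R$ and put $s_n=\operatorname{sgn}(X_n-u)$. A *sign function* is a real function of finitely many $s_n$. For a word $w\in\{-,+\}^L$, $L\ge1$, let $B$ be the event $(s_1,\dots,s_L)=w$. The *rank* of $w$ is the rank of the bilinear form

$$(P,F)\mapsto\langle P\,1_B\,F\rangle ,$$

where $P$ and $F$ are sign functions of the sites $n\le0$ and $n>L$, respectively. This notion goes back to Gilbert [7]. Rank one means that past and future signs are independent given $B$.

We call $X$ *white* if $A(n)=0$ for all $n\neq0$, and *periodic* if $A(d)=1$ for some $d\ge1$.

**Theorem 1.** *Let $u$ be any level and $w$ any word with $\Pr(B)>0$. Then $w$ has finite rank if and only if $X$ is white or periodic.*

To translate this into intervals, condition on an upcrossing of $u$ at a fixed time. Let $T_1,T_2,\dots$ be the crossing intervals after it and $T_0,T_{-1},\dots$ those before it.

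**Corollary 2.** *Let $X$ be neither white nor periodic, and let $k\ge0$. Given any values of $T_1,\dots,T_k$ of positive probability, the joint law of $(T_i)_{i\le0}$ and $(T_i)_{i>k}$ is not a finite mixture of product laws. In particular, the intervals are not independent, not Markov of order $k$, and not emitted by a hidden Markov chain with finitely many states.*

*Proof.* The conditioning specifies a word. The earlier intervals determine the signs before it, and the later intervals determine the signs after it. A mixture of $K$ products would give this word rank at most $K$. ∎

**Corollary 3.** *Let $A(1)<1$. The zero-crossings of $X$ form a renewal process if and only if $X$ is white or $A(n)=\cos(\pi n/\ell)$ for an integer $\ell\ge1$.*

*Proof.* These two cases have geometric and constant intervals, respectively. Conversely, suppose that the crossings form a renewal process and $X$ is not white. By Corollary 2, $X$ is periodic. Its independent, identically distributed intervals then form a periodic sequence, so they equal a constant $\ell$. Hence $\Pr(X_0X_n<0)=n/\ell$ for $0\le n\le\ell$. Equation (1) gives $A(n)$ in this range, and $A(\ell)=-1$ gives the rest. ∎

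One direction of Theorem 1 is immediate: white noise gives rank one, and a periodic series has only finitely many sign sequences. From now on we assume that **$w$ has rank $K<\infty$ and $X$ is neither white nor periodic**, and we derive a contradiction.

The past sign functions $P$ with $\langle P1_BF\rangle=0$ for all $F$ form a space $\mathcal N$ of codimension $K$. We call a bounded function $H$ of finitely many $X_j$, $j\le n$, *silent after $n$* if it is orthogonal to all sign functions of the sites $>n$, constants included. If $P\in\mathcal N$ and $F$ is a sign function of the sites in $(L,n]$, then $P1_BF$ is silent after $n$.

The main step will show that silent sign functions keep mean zero when $X$ is shifted in a certain direction. This forces $X$ to be autoregressive, and we then exclude that case directly.

***Decay of the correlations.*** Appendix A shows that the spectral measure of $X$ has no atoms. Thus the covariance matrix $\Sigma_J$ of $X_J=(X_j)_{j\in J}$ is positive definite for every finite $J$.

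We use two standard tools. First, for a bounded function $H$ of $X_J$, let $\hat H(h)=\langle H(X+h)\rangle$, and let $\hat H_k$ be the degree-$k$ part of its Taylor series. If $G$ is a bounded function of $X_I$, the Wiener chaos expansion [8] reads

$$\langle HG\rangle=\sum_{k\ge0}\Big[\hat H_k\Big(\sum_{b\in I}A(b-\cdot)\,\partial_b\Big)\hat G\Big](0).\tag{2}$$

The terms with $k\ge k_0$ contribute at most $\chi^{k_0}\|H\|_2\|G\|_2$, where $\chi$ is the largest canonical correlation of $X_J$ and $X_I$. We have $\chi\le C\max_{b\in I,j\in J}|A(b-j)|$, with $C$ depending only on $\Sigma_I$ and $\Sigma_J$.

Second, an *exponential polynomial of modulus $\rho>0$* is a finite sum $\sum_if_i(n)\lambda_i^n$ with polynomials $f_i$ and $|\lambda_i|=\rho$. If it is $o(\rho^n)$ as $n\to+\infty$, then it vanishes on all of $\mathbb Z$.

**Lemma 4.** *The rate $\mu=\limsup|A(n)|^{1/n}$ is less than one. If $\mu>0$, then $A(n)=\alpha(n)+O(\mu_1^n)$ as $n\to+\infty$, where $\mu_1<\mu$ and $\alpha$ is a nonzero real exponential polynomial of modulus $\mu$.*

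*Proof.* Put $\tilde s_n=s_n-\langle s_n\rangle$ and $E(a,b)=\langle\tilde s_{-a}1_B\tilde s_b\rangle$ for $a\ge0$, $b>L$. This matrix has finite rank, so $E(a,b)=\sum_{i,j}E(a,b_i)c_{ij}E(a_j,b)$ with finitely many fixed $a_j,b_i$. Let $\bar A(n)=\max_{|j|\le N}|A(n+j)|$ for a sufficiently large fixed $N$. The bound following Eq. (2) gives $|E(a,b)|\le C\bar A(a)\bar A(b)$.

Now let $\bar A(a)$ and $\bar A(b)$ be small, and condition on $X_1,\dots,X_L$. The conditional means of $\tilde s_{-a}$ and $\tilde s_b$ have $L^2$ norms $O(\bar A(a))$ and $O(\bar A(b))$. The conditional correlation $\varrho$ of $X_{-a}$ and $X_b$ satisfies $|A(a+b)|\le|\varrho|+C\bar A(a)\bar A(b)$.

By Plackett's identity [9], the conditional covariance of the two signs is $4\int_0^\varrho\varphi_r\,dr$. Here $\varphi_r$ is the bivariate normal density with correlation $r$, evaluated at the standardised thresholds. This covariance has the sign of $\varrho$, and its modulus is at least $c|\varrho|$ on a fixed bounded part of $B$ of positive probability. Therefore

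$$|A(a+b)|\le C\bar A(a)\bar A(b).\tag{3}$$

By Wiener's lemma, $\bar A\to0$ along a set of density one. Every large integer is a sum of two large members of that set, so $A(n)\to0$. Equation (3) now shows that $g(n)=C\sup_{m\ge n-2N}|A(m)|$ satisfies $g(2n)\le g(n)^2$ for large $n$. Hence $\mu<1$.

Let $\mu>0$. Choose a nonzero $P=\sum_at_as_a\in\mathcal N$ and put $H=P1_B$. The linear form $\hat H_1(h)=\sum_jc_jh_j$ is nonzero, because $c_a$ is a positive multiple of $t_a$. Since $\langle H\rangle=\langle Hs_n\rangle=0$ for $n>L$, Eq. (2) gives $\sum_jc_jA(n-j)=O((\mu+\epsilon)^{2n})$ for every $\epsilon>0$. So $\sum_{n\ge0}A(n)z^n$ is meromorphic in $|z|<\mu^{-2}$. Its poles on the circle of convergence give $\alpha$. ∎

***The algebra of sign functions.*** We need sign functions that isolate a single term of Eq. (2). For a matrix $M$ indexed by a finite set $I$, with nonzero principal minors, define

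$$R(M)=\mathbb R[\xi_a:a\in I]\,\big/\,\big(\xi_a(M\xi)_a:a\in I\big).$$

Part (c) below is a form of the differential system for orthant probabilities studied by Koyama and Takemura [10].

**Lemma 5.**

*(a) The monomials $\xi^S=\prod_{a\in S}\xi_a$, $S\subset I$, are a basis of $R(M)$. The coordinates of a polynomial of given degree are polynomials in its coefficients, the entries of $M$ and the reciprocals of the principal minors.*

*(b) Suppose $\xi_ag=0$ in $R(M)$. Eliminate $\xi_a$ from $g$ using $(M\xi)_a=0$. The result vanishes in $R(M')$, where $M'$ is the Schur complement of $M_{aa}$.*

*(c) For every $S\subset I$ there is a sign function $G_S$ of $X_I$ with the following property. For all polynomials $f$ of degree at most $|S|$, $[f(\partial)\hat G_S](0)$ is the $\xi^S$-coordinate of $f$ in $R(\Sigma_I)$.*

*Proof.* (a) A common complex zero of the relations, with support $S$, satisfies $M_S\xi_S=0$ and so is zero. The quadrics therefore form a regular sequence in any order, and $\dim R(M)=2^{|I|}$ [11].

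It remains to reduce a monomial $\xi_cm$, where $m$ has support $S\ni c$. We have $m(M\xi)_a=0$ for all $a\in S$. Inverting $M_S$ expresses $\xi_cm$ through the monomials $\xi_bm$ with $b\notin S$. The support grows, so this reduction terminates.

(b) For some polynomial $r$, the product $\xi_a(g-r(M\xi)_a)$ lies in the ideal of the other relations. Modulo that ideal, $\xi_a(M\xi)_a$ is not a zero divisor, so neither is $\xi_a$. Cancel it and set $(M\xi)_a=0$.

(c) A sign function obeys $(x_a-u)\partial_aG=0$ as a distribution. Gaussian integration by parts turns this into

$$\big(h_a-u+(\Sigma_I\partial)_a\big)\partial_a\hat G=0.\tag{4}$$

Hence, if $\hat G$ has no Taylor terms of degree below $k$, the functional $f\mapsto[f(\partial)\hat G](0)$ on forms of degree $k$ factors through $R(\Sigma_I)$.

For $G=\prod_{a\in S''}s_a$, the number $\partial^{S'}\hat G(0)$ is zero unless $S'\subset S''$, and it is positive for $S'=S''$. By triangularity there is a sign function $G_S$ with $\partial^{S'}\hat G_S(0)=\delta_{SS'}$ for all $S'\subset I$. Part (a) and induction on $k$ finish the proof. ∎

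***Asymptotic behaviour of silent functions.*** We now test a silent function against $G_S$ placed far in the future.

**Proposition 6.** *For every $n$ there is a real sequence $v$ on $(-\infty,n]$ such that $\hat H(tv)=0$ for all $t$ and all sign functions $H$ that are silent after $n$. If $\mu=0$, we may take $v(j)=\delta_{jn}$. If $\mu>0$, we may take a nonzero exponential polynomial of modulus $1/\mu$ that does not depend on $n$.*

*Proof.* Appendix B treats $\mu=0$, so let $\mu>0$. Put $\alpha_b(j)=\alpha(b-j)$, and let $V$ be the finite-dimensional real span of these sequences. The shift $\tau\alpha_b=\alpha_{b+1}$ acts on $V$ with eigenvalues of modulus $\mu$. Let $\mathfrak a$ be the homogeneous ideal of polynomials $Q$ on $V$ such that

$$Q\Big(\sum_{b\in I}\xi_b\alpha_b\Big)=0\ \text{ in }R(\Sigma_I)\quad\text{for every finite }I\subset\mathbb Z.\tag{5}$$

*Step 1: if $H$ is silent, every $\hat H_k|_V$ belongs to $\mathfrak a$.* Take $S\subset I$ with $|S|=k$, and insert $G_S$, shifted $N$ steps to the right, in Eq. (2). The terms of order below $k$ vanish, and those of higher order sum to $o(\mu^{kN})$. By Lemma 4, the $\xi^S$-coordinate of $\hat H_k(\sum_b\xi_b\alpha_{b+N})$ is therefore $o(\mu^{kN})$. It is an exponential polynomial in $N$ of modulus $\mu^k$, so it vanishes at $N=0$.

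It now suffices to find a common zero $v\in V\setminus\{0\}$ of $\mathfrak a$.

*Step 2: symmetries of $\mathfrak a$.* For a finite set $J$, define a linear map of $V$ by

$$\sigma_Jy=y-\sum_{a\in J}c_a\alpha_a,\qquad c=\Sigma_J^{-1}\,y|_J .\tag{6}$$

We claim that if $Q\in\mathfrak a$ is homogeneous of degree $k$, then $Q\circ\sigma_J-Q$ lies in the ideal generated by the elements of $\mathfrak a$ of degree below $k$.

The reduction in Lemma 5(a), with $y$ as a parameter, gives

$$Q\Big(y+\sum_{a\in J}\xi_a\alpha_a\Big)\equiv\sum_{S\subset J}\xi^SQ_S(y)\tag{7}$$

modulo the polynomials $\xi_a\big((\Sigma_J\xi)_a+y(a)\big)$, $a\in J$. Here $Q_S$ is homogeneous of degree $k-|S|$, and $Q_\emptyset=Q$. Once we know that every $Q_S$ lies in $\mathfrak a$, the substitution $\xi=-\Sigma_J^{-1}y|_J$ proves the claim.

Fix $I$, and apply Eq. (5) to $J\cup(I+N)$ with $N$ large. Write $\xi_{b+N}=\mu^{-N}\eta_b$ and $y_N=\mu^{-N}\sum_{b\in I}\eta_b\alpha_{b+N}$. The left side of Eq. (7), at $y=y_N$, then vanishes in $R(M_N)$. We compare $M_N$ with a triangular matrix:

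$$M_N=\begin{pmatrix}\Sigma_J&\mu^{-N}A(b+N-a)\\ \mu^{N}A(b+N-a)&\Sigma_I\end{pmatrix},\qquad M_N'=\begin{pmatrix}\Sigma_J&\mu^{-N}\alpha(b+N-a)\\0&\Sigma_I\end{pmatrix}.$$

Their difference is exponentially small in $N$. Their entries, and the coefficients of our polynomial, grow at most polynomially. The principal minors of $M_N'$ are positive constants. By Lemma 5(a), the coordinates of our polynomial in $R(M_N')$ are exponentially small.

By Eq. (7), these are exactly the coordinates of the $Q_S(y_N)$ in $R(\Sigma_I)$. They are exponential polynomials in $N$ of modulus one, so they vanish at $N=0$. Thus $Q_S\in\mathfrak a$.

*Step 3: a common zero.* Let $C_k\subset V$ be the closed cone on which all elements of $\mathfrak a$ of degree at most $k$ vanish, so that $C_0=V$. Step 2 and induction on $k$ give two facts:

- $Q(\sigma_Jy)=Q(y)$ for $y\in C_{k-1}$ and $Q\in\mathfrak a$ homogeneous of degree $k$;
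- $y\in C_k$ if and only if $\sigma_Jy\in C_k$.

In particular, the kernel of any $\sigma_J$ lies in every $C_k$. We may therefore assume that the $\sigma_J$ are invertible and generate a group $\Gamma$.

Suppose that every nonzero vector has an unbounded $\Gamma$-orbit. Given $0\ne y\in C_{k-1}$, choose $\gamma_i\in\Gamma$ with $|\gamma_iy|\to\infty$. By the two facts, every limit point of $\gamma_iy/|\gamma_iy|$ lies in $C_k$. So all $C_k$ meet the unit sphere, and compactness gives $v$.

Otherwise, the vectors with bounded orbits form a nonzero subspace. It is invariant under $\Gamma$, and also under $\tau^{\pm1}$, because $\tau\sigma_J\tau^{-1}=\sigma_{J+1}$. With $y$ it contains $y-\sigma_{\{a\}}y=y(a)\alpha_a$, so it is all of $V$. Hence $\Gamma$ is bounded. Appendix C shows that this forces

$$A(n)=\frac{\Theta(n)}{\cosh\nu n},\qquad\nu=-\ln\mu,\tag{8}$$

where $\Theta$ is a finite convex combination of cosines $\cos n\theta_i$. Appendix D shows that no word has finite rank for these autocorrelations. ∎

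***Reduction to autoregressive models.*** Fix $n\ge L$ and take $v$ from Proposition 6. For finite $J\subset(-\infty,n]$, put $\ell=\Sigma_J^{-1}v|_J$ and $\Lambda_J=\sum_{j\in J}\ell_jX_j$. Tilting by $e^{t\Lambda_J}$ shifts $X_J$ by $tv$. By analyticity in $t$, every sign function $H$ of $X_J$ that is silent after $n$ satisfies

$$\langle He^{it\Lambda_J}\rangle=0\quad\text{for all real }t.\tag{9}$$

Let $S$ be the support of $\ell$, and let $O$ prescribe the signs on a set $J'\subset J$. Then

$$\lim_{t\to\infty}t^{|S|}e^{-itu\sum_j\ell_j}\langle1_Oe^{it\Lambda_J}\rangle\ \text{ exists, and is nonzero exactly when }S\subset J'.\tag{10}$$

To see this, integrate by parts once in each variable of $S$. This produces Fourier transforms of integrable densities on the faces $\{x_j=u,\ j\in S'\}$, with $S'\subset S\cap J'$. By the Riemann–Lebesgue lemma only $S'=S$ survives. Up to a nonzero factor, it gives the density of $X_S$ at $(u,\dots,u)$ times a positive conditional probability.

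Start with $J_0=[1,n]$. If $\langle\Lambda_{J_i}X_j\rangle\ne v(j)$ for some $j\le0$, put $J_{i+1}=J_i\cup\{j\}$. The new variable $X_j$ then has a nonzero coefficient in $\Lambda_{J_{i+1}}$.

Suppose that this continues up to $J_K$. Let $P_i$ be the indicator that all signs on $J_i\setminus J_0$ are positive. Some combination $P=\sum_{i\le k}t_iP_i$, with $k\le K$ and $t_k\ne0$, lies in $\mathcal N$. Apply Eq. (9) with $J=J_k$ and $H=P1_B1\{s_{L+1}=\dots=s_n=+\}$. By Eq. (10), the term $i=k$ has a nonzero limit and all other terms have limit zero. This is a contradiction, so the construction stops.

For each $n\ge L$ we have thus found a finite linear combination $\Lambda^{(n)}$ of the $X_j$, $j\le n$, with

$$\langle\Lambda^{(n)}X_j\rangle=v(j)\quad\text{for all }j\le n.$$

If $\mu=0$, then $\Lambda^{(n)}$ is nonzero and orthogonal to all $X_j$ with $j<n$. If $\mu>0$, the same holds for $\Lambda^{(n)}-\Lambda^{(n-1)}$ for some $n>L$. Indeed, if all these differences vanished, $v$ would be bounded, although it has modulus $1/\mu>1$.

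In both cases the coefficient of $X_n$ in this combination is nonzero, since the combination is not orthogonal to itself. By stationarity,

$$X_n=\phi_1X_{n-1}+\dots+\phi_pX_{n-p}+\eta_n,\tag{11}$$

with $\eta_n$ independent of the past. As $X$ is not white, we may take $p\ge1$ and $\phi_p\ne0$.

***Autoregressive models.*** It remains to exclude Eq. (11). In this section, $\alpha$ denotes the solution on $\mathbb Z$ of $\alpha(n)=\sum_i\phi_i\alpha(n-i)$ that equals $A(n)$ for $n>-p$. Define $V$, $\tau$ and $\mathfrak a$ from it as before. The eigenvalues of $\tau$ now have moduli in $(0,\mu]$.

Writing out the joint density shows that $M=\Sigma_{[1,n]}^{-1}$ is *strictly banded*: $M_{ab}=0$ for $|a-b|>p$, and $M_{ab}\ne0$ for $|a-b|=p$.

*Step 1: $\mathfrak a=0$.* A sequence $y\in V$ is determined by $y(1),\dots,y(p)$. For $y=\sum_{b=1}^n\xi_b\alpha_b$ with $n\ge p$, these values are the first $p$ entries of $x=\Sigma_{[1,n]}\xi$. This change of variables identifies $R(\Sigma_{[1,n]})$ with $R(M)$. It is therefore enough to prove the following: if $M$ is positive definite, strictly banded and of size at least $(k+1)p$, then no nonzero form $f(x_1,\dots,x_p)$ of degree $k$ vanishes in $R(M)$.

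This is clear for $k=0$. Suppose that $k\ge1$ and $f$ vanishes in $R(M)$. Take the largest $i$ such that $f(0,\dots,0,x_i,\dots,x_p)$ is a nonzero polynomial. This polynomial has the form $x_ig$, and it vanishes in the algebra of $M$ with the first $i-1$ indices deleted.

Now apply Lemma 5(b). Since $M_{i,i+p}\ne0$, eliminating $x_i$ turns $g$ into a nonzero form of degree $k-1$ in $x_{i+1},\dots,x_{i+p}$. The Schur complement is positive definite, strictly banded and of size at least $kp$. This contradicts the induction hypothesis.

*Step 2: if $H$ is silent after $n$, then $\langle H\mid X_{n+1},\dots,X_{n+p}\rangle=0$.* Split the Taylor series of $\hat H|_V$ as $\sum_\rho Q_\rho$, according to the modulus $\rho$ of the generalised eigenvalue of $Q\mapsto Q\circ\tau$. Terms of degree $k$ have $\rho\le\mu^k$. So each $Q_\rho$ is a polynomial, and the values of $\rho$ accumulate only at zero.

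Suppose that $\hat H|_V\neq0$, and take the largest $\rho$ with $Q_\rho\ne0$. Insert $G_S$, with $|S|=\deg Q_\rho$ and shifted by $N$, in Eq. (2). We find that $[Q_\rho(\sum_b\alpha_{b+N}\partial_b)\hat G_S](0)$ is $o(\rho^N)$, so it vanishes at $N=0$. The top-degree part of $Q_\rho$ thus lies in $\mathfrak a$, contrary to Step 1.

Hence $\hat H|_V=0$. This gives $\langle He^\Lambda\rangle=0$ for every finite linear combination $\Lambda$ of the $X_b$, $b>n$, which proves the claim. Its mirror image also holds, since time reversal preserves the law of $X$.

*Step 3: no word loses information.* The blocks $W_i=(X_{(i-1)p+1},\dots,X_{ip})$ form a Markov chain. The off-diagonal block of the precision matrix of $(W_i,W_{i+1})$ is triangular and invertible. So the operator $(\mathcal K\psi)(W_{i+1})=\langle\psi(W_i)\mid W_{i+1}\rangle$ is a Gaussian convolution followed by an invertible linear substitution. It is injective on bounded functions, up to null sets, and its values are real analytic. The same holds in reversed time.

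Extend $w$ to a word of length $qp$, and let $O_i$ be the open orthant that it prescribes for $W_i$. For $P\in\mathcal N$, put $\psi_1=\langle P\mid W_1\rangle$ and $\psi_{i+1}=\mathcal K(1_{O_i}\psi_i)$. All these functions are analytic, and Step 2 gives $\psi_{q+1}=0$. If $\psi_{i+1}=0$, then $\psi_i$ vanishes on $O_i$ and hence everywhere. Therefore $\psi_1=0$.

As $P$ ranges over all past sign functions, the functions $\langle P\mid W_1\rangle$ thus span a space of dimension at most $K$. Some nonzero bounded $H(W_1)$ is orthogonal to this space, and so to all past sign functions. The mirror image of Step 2 gives $\langle H\mid W_0\rangle=0$, and injectivity gives $H=0$. This contradiction proves Theorem 1. ∎

***Examples.*** We apply the theorem to three familiar families.

*Example 1: AR($p$).* No correlated stationary Gaussian autoregressive model has independent crossing intervals, not even the Markovian AR(1). The one-letter word $w=(+)$ shows that the return times between exceedances of a level are never independent either.

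*Example 2: moving averages.* For a correlated Gaussian moving average of order $m$, signs more than $m$ steps apart are independent. Yet given any word, however much longer than $m$, the dependence between its two sides has infinite rank.

*Example 3: fractional Gaussian noise.* Corollary 2 covers every Hurst index in $(0,1)$ other than $1/2$. The zero-crossings are here the local extrema of sampled fractional Brownian motion. These extrema form a renewal process only in the Brownian case.

***Discussion.*** The closest earlier theorem is Slud's [6]: a dependent stationary Gaussian sequence, once clipped, is not an $m$-step Markov chain. In our terms, the words of length $m$ cannot all have rank one. Theorem 1 says that, outside the white and periodic cases, not one of them has even finite rank. This is what reaches renewal models, in which the constant words need not have rank one. For short AR(1) segments, Finch [12] compared exact variances with the IIA formula of Ref. [5].

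In continuous time, the dependence of crossing intervals was studied by Palmer, McFadden and Longuet-Higgins [2,13,14]; see Ref. [15] for a survey and numerical methods. There one can examine the statistics of arbitrarily short intervals, which have no counterpart in discrete time. Our argument works at long times instead.

The family (8), which needs its own treatment, contains $1/\cosh\nu n$. This is the sampled correlator of two-dimensional diffusion, whose continuous-time persistence exponent is known exactly [16].

Our results concern exactness. They give no lower bound on the error of the IIA, and they are consistent with the accuracy reported in Ref. [5]. Nor do they exclude that a single IIA prediction, such as a variance, is correct for a specially tuned autocorrelation.

***Summary and outlook.*** Can a finite record of crossings reduce the earlier crossing history of a stationary Gaussian time series to finitely many states? Unless the series is white or periodic, it cannot, at any level. Two natural next questions are how fast the error of a $k$-interval approximation can decrease with $k$, and whether a version of Theorem 1 holds in continuous time.

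## Appendix

### A. The spectral measure has no atoms

Write $X=Y+Y'$, where the independent stationary sequences $Y$ and $Y'$ have atomic and atomless spectral measures. Suppose that $Y\ne0$.

By almost periodicity, the set $\{n\ge1:\|Y_n-Y_0\|_2<\epsilon\}$ has bounded gaps. By Wiener's lemma, the covariance of $Y'$ tends to zero along a set of density one. We can therefore choose $n_1<n_2<\cdots$ with $\|Y_{n_k}-Y_0\|_2\to0$ and $|\langle Y'_{n_j}Y'_{n_k}\rangle|\le1/k$ for $j<k$.

By $L^2$ approximation, the rank bound extends to all bounded measurable functions of the past and future signs. Consider disjoint events that are, up to null sets, measurable with respect to both the past signs and the future signs. They give a diagonal matrix, so at most $K$ of them meet $B$ with positive probability.

Suppose first that $Y'\ne0$. Then $\zeta=\langle s_0\mid Y_0\rangle$ is a strictly increasing function of $Y_0$, so its law has no atoms. Both $\langle s_{n_j}s_{n_k}\rangle$, for $j\ne k$, and $\langle s_{n_k}\zeta\rangle$ tend to $\langle\zeta^2\rangle$ as the indices grow. Hence the Cesàro means of $s_{n_k}$ converge to $\zeta$ in $L^2$, and so do those of $s_{-n_k}$. Splitting $B$ according to the value of $\zeta$ violates the bound above.

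So $Y'=0$. Then $s_{j\pm n_k}\to s_j$ in probability, and every sign event is measurable from both sides. On any window, $w$ therefore has at most $K$ extensions of positive probability. Choose a window $J$ that maximises their number, and let $B'$ be one of these extensions. On $B'$, the entire sign sequence almost surely equals a fixed sequence $(\varepsilon_n)$. All shifts of this sequence have the same positive probability, so it has a period $d$.

By the affine Farkas lemma, every $\varepsilon_n(X_n-u)$ is a nonnegative combination of $1$ and the $\varepsilon_j(X_j-u)$, $j\in J$. The cone in $L^2$ generated by $1$ and all $\varepsilon_n(X_n-u)$ is thus polyhedral. It contains no line, because its nonzero elements are positive on $B'$. The shift by $d$ is an isometry that permutes its finitely many extreme rays. Some power of the shift is then the identity on the cone, so $X$ is periodic, contrary to our assumption.

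### B. Correlations that decay faster than exponentially

We prove Proposition 6 for $\mu=0$. By stationarity we take $n=0$, so that $v(j)=\delta_{j0}$.

*Infinite range.* Let $N_i$ maximise $|A(N)|\,i^N$ over $N\ge0$. Then $N_i\to\infty$, and $|A(N_i+j)|\le i^{-j}|A(N_i)|$ for $j\ge0$. Take $I$ with $\min I=0$ and $S\subset I$ with $|S|=k$. Insert $G_S$, shifted by $N_i$, in Eq. (2), divide by $A(N_i)^k$ and let $i\to\infty$. We find that $\hat H_k(v)$ times the $\xi^S$-coordinate of $\xi_0^k$ is zero.

It remains to find, for each $k$, such an $I$ with $\xi_0^k\ne0$ in $R(\Sigma_I)$. This is trivial for $k=0$. Suppose that $I$ works for $k-1$, but none of the sets $\{0\}\cup(I+N_i)$ works for $k$. Put $r_b=A(b+N_i)$ for $b\in I$. Lemma 5(b) gives $(\sum_br_b\xi_b)^{k-1}=0$ in $R(\Sigma_I-rr^{\mathsf T})$. Divide by $A(N_i)^{k-1}$ and let $i\to\infty$. By Lemma 5(a), $\xi_0^{k-1}=0$ in $R(\Sigma_I)$, a contradiction.

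*Finite range.* Let $m\ge1$ be the largest lag with $A(m)\ne0$. The sequence $(X_{km})_k$ is a first-order moving average. Its Wold decomposition in reversed time is $X_{km}=\zeta_k+\theta\zeta_{k+1}$ with $\theta\ne0$. The $\zeta_k$ are independent Gaussians with a common density $\varphi$, and $\zeta_k$ lies in the closed span of $X_{km},X_{(k+1)m},\dots$.

Thus $(\zeta_k)_{k\ge2}$ is independent of $(\zeta_1,(X_j)_{j\le0})$, and $\langle\zeta_1X_j\rangle=A(m)\delta_{j0}$ for $j\le0$. Moreover, $\zeta_1$ is not a finite combination of the $X_j$, since otherwise $1+\theta z^m$ would divide a monomial.

Put $g(t)=\langle H\mid\zeta_1=t\rangle$. This is the function $\hat H$, formed with a nondegenerate conditional covariance, evaluated along a line. Let $g_S(t)$ be its derivative $\partial^S$ evaluated on the same line. Equation (4), solved as in Lemma 5(a), gives

$$g_S'=(a_S+b_St)\,g_S+\sum_{j\notin S}c_{Sj}\,g_{S\cup\{j\}}$$

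with constants $a_S,b_S,c_{Sj}$. Ordered by decreasing $|S|$, these analytic functions form a Pfaffian chain on $\mathbb R$. By Khovanskii's theorem [17], each member of such a chain either vanishes identically or has finitely many real zeros.

Next let $f_0=1$ and $f_k(t)=\Pr(X_m>u,\dots,X_{km}>u\mid\zeta_1=t)$. Silence gives $\int gf_k\varphi\,dt=0$ for all $k$. Also,

$$f_k'(t)=|\theta|^{-1}(\varphi f_{k-1})\big((u-t)/\theta\big).$$

By Rolle's theorem and induction, a nontrivial combination of $f_0,\dots,f_k$ has at most $k$ zeros, counted with multiplicity.

We finish with the usual argument for Chebyshev systems [18]. If $g\not\equiv0$, it changes sign at finitely many points, say $k$ of them. Choose a nontrivial combination $f$ of $f_0,\dots,f_k$ that vanishes at these points. Its zeros are simple and it has no others, so $gf$ has constant sign. This contradicts $\int gf\varphi\,dt=0$. Hence $g\equiv0$, and tilting by $e^{t\zeta_1/A(m)}$ gives $\hat H(tv)=0$.

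### C. Autocorrelations with a bounded symmetry group

We derive Eq. (8). A bounded group $\Gamma$ preserves an inner product. The cone of $\Gamma$-invariant positive semidefinite forms is therefore nonzero, and $\beta\mapsto\beta(\tau\cdot,\tau\cdot)$ preserves it. By Brouwer's theorem, this cone contains an eigenvector $\beta$. The eigenvalue is positive and has modulus $\mu^2$. After normalisation,

$$\beta(\alpha_a,\alpha_b)=\mu^{a+b}\,\Theta(a-b),\qquad\Theta(0)=1.$$

The sequence $\Theta$ is a real positive definite exponential polynomial, so it is a finite convex combination of cosines.

Invariance under $\sigma_{\{a\}}$ gives $2\beta(y,\alpha_a)=\mu^{2a}y(a)$ for all $y\in V$. In particular, $\alpha(n)=2\mu^n\Theta(n)$. With $c$ as in Eq. (6), invariance under $\sigma_J$ now reads

$$\sum_{a,b\in J}c_ac_b\,\mu^{a+b}D(a-b)=0,\qquad D(n)=\Theta(n)-A(n)\cosh\nu n.\tag{12}$$

We have $D(0)=0$ and must show that $D\equiv0$.

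Suppose that $D(n)\ne0$ for some $n\ge1$, and take $J=\{0,n\}$. Then $c_0c_n=0$ for all $y$. The linear form $c_n$ is nonzero at $y=\alpha_n$, so $c_0$ vanishes identically. This means that $y(0)=A(n)y(n)$ on $V$. Taking $y=\alpha_n$ and $y=\alpha_0$ gives $\Theta(n)=\pm1$ and $A(n)=\Theta(n)\mu^n$. Since $A(n)=2\Theta(n)\mu^n+o(\mu^n)$, only finitely many $n$ can have $D(n)\ne0$.

Fix such an $n$ and put $\lambda=A(n)$. Take $J=\{-kn,0,n\}$ with $k$ large. As $D(kn)=D(kn+n)=0$, Eq. (12) again gives $c_0c_n=0$. Positive definiteness gives $\Theta(kn)=\Theta(n)^k$, so $A(kn)=(2+o(1))\lambda^k$. The sequence $y=\alpha_0/2$ takes the values $(\lambda^k,1,1/\lambda)$ on $J$. Hence

$$c=(0,0,1/\lambda)^{\mathsf T}-(1+o(1))\,\lambda^k\,\Sigma_J^{-1}(1,0,0)^{\mathsf T},$$

where the factor $1+o(1)$ is a scalar. It follows that $c_n\to1/\lambda$. The entry $c_0$ is a nonzero multiple of

$$\lambda A(kn+n)-A(kn)=2\lambda^k(\lambda^2-1+o(1))\ne0.$$

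This contradiction proves Eq. (8).

### D. The hyperbolic secant family

Let $A$ be given by Eq. (8). Choose unit vectors $e_n\in\mathbb R^d$, with coordinates proportional to $\cos n\theta_i$ and $\sin n\theta_i$, such that $e_a\cdot e_b=\Theta(a-b)$. Let $Z(t)$, $t\in\mathbb R$, consist of $d$ independent stationary Gaussian processes with covariance $1/\cosh\nu t$. We may take $X_n=e_n\cdot Z(n)$. These processes have a positive spectral density, so the coordinates of $Z$ and $Z'$ at finitely many distinct times are linearly independent.

Let $S=\{-N,-2N,\dots,-(K+1)N\}$ with $N$ large, and let $J=S\cup[1,L]$. There is a nonzero $P=\sum_{b\in S}t_bs_b\in\mathcal N$. Scale it so that $t_a=1\ge|t_b|$ for some $a\in S$ and all $b$. Put

$$H=P1_B,\qquad Y(t)=e_a\cdot Z(t),\qquad f_H(t)=\langle H\operatorname{sgn}(Y(t)-u)\rangle.$$

We will continue $f_H$ from $t=+\infty$ back to $t=a$, where $Y(a)=X_a$.

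*Large times.* For a unit vector $e$, the average $\langle H\operatorname{sgn}(e\cdot Z(t)-u)\rangle$ is analytic in the small covariances $(e\cdot e_j)/\cosh\nu(t-j)$. It therefore equals $\sum_k\mu^{kt}\Psi_k(e)$ with polynomials $\Psi_k$, uniformly in $e$ for large $t$. It vanishes at $(e,t)=(e_n,n)$ for all $n>L$. By induction on $k$, each exponential polynomial $n\mapsto\Psi_k(e_n)$ tends to zero, and so vanishes on $\mathbb Z$. Taking $n=a$ shows that $f_H(t)=0$ for large $t$.

*Passing a site.* The function $f_H$ is real analytic except possibly at points $t=j\in J$ with $e_j=\varepsilon e_a$, $\varepsilon=\pm1$. At such a point write $H=H_0+s_jH_1$, where $H_0$ and $H_1$ do not involve $s_j$. We claim that if $f_H$ is constant just to the right of $j$, then $f_{H_0-s_jH_1}$ is constant just to the left.

Put $y=-\varepsilon(X_j-u)$, $y'=Y(t)-u$ and $\Delta=(Y(t)-Y(j))/(t-j)$. Then $y+y'=(t-j)\Delta+(\varepsilon-1)u$. Near $t=j$, the vector $(X_{J\setminus\{j\}},y,\Delta)$ has a nondegenerate Gaussian density $\pi_t$ whose covariance is analytic in $t$. Define

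$$U(t)=(t-j)\int_{r,r'>0}H_1(x)\,\pi_t\Big(x,\,(t-j)r,\,r+r'+\frac{(1-\varepsilon)u}{t-j}\Big)\,dx\,dr\,dr'.$$

For small complex $t-j$, the quadratic part of the exponent has real part at most $-c(|x|^2+r^2+r'^2)$. So $U$ is holomorphic on a punctured disc about $j$. A change of variables gives

$$U(t)=\begin{cases}\langle H_11\{y>0,\,y'>0\}\rangle,&t>j,\\-\langle H_11\{y<0,\,y'<0\}\rangle,&t<j.\end{cases}$$

The functions $f_{H_0}$ and $f_{H_1}$ are analytic at $j$. Hence

$$\Omega(t)=4U(t)-\langle H_1(1+\operatorname{sgn}y+\operatorname{sgn}y')\rangle$$

is also holomorphic on a punctured disc. The average $\langle H_1\operatorname{sgn}y\operatorname{sgn}y'\rangle$ equals $\Omega$ for $t>j$ and $-\Omega-2\langle H_1\rangle$ for $t<j$. Since $s_j=-\varepsilon\operatorname{sgn}y$, the holomorphic function $f_{H_0}-\varepsilon\Omega$ equals $f_H$ on the right. On the left it equals $f_{H_0-s_jH_1}$ up to an additive constant. This proves the claim.

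*Arriving at $a$.* Apply the claim at each such site to the right of $a$ in turn. We obtain $H'=(s_a+P')1_{B'}$ such that $f_{H'}$ is constant just to the right of $a$. Here $B'$ is a word event on $[1,L]$, and $P'=\sum_{b\in S\setminus\{a\}}\pm t_bs_b$.

Let $\Delta=Y'(a)$, with positive and negative parts $\Delta^\pm$, and let $\varphi$ now be the standard normal density. Counting upcrossings and downcrossings just after $a$, we find the right derivative of $f_{H'}$ at $a$:

$$2\varphi(u)\,\big\langle1_{B'}\big[(P'-1)\Delta^+-(P'+1)\Delta^-\big]\,\big|\,X_a=u\big\rangle=2\varphi(u)\,\big\langle1_{B'}(P'\Delta-|\Delta|)\,\big|\,X_a=u\big\rangle.$$

As $N\to\infty$, the variables $\Delta$, $X_a$ and $X_{J\setminus\{a\}}$ become independent, with a nondegenerate limiting covariance. Since $|P'|\le K$, the derivative is $-2\varphi(u)\Pr(B')\langle|\Delta|\rangle+o(1)$, uniformly in $P'$ and $B'$. The variance of $\Delta$ is $\nu^2$, and each of the finitely many words $B'$ has positive probability. So the derivative is negative for large $N$, although $f_{H'}$ is constant. This contradiction excludes Eq. (8).
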